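# The Price of Verification in Bayesian Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many extra labels a Bayesian active learner needs, in the worst case, in order to know when to stop. The setting is noise-free pool-based classification with a known prior and data distribution. Suppose expected error $\varepsilon$ can be reached in $L$ rounds on average when a referee who knows the target decides when to halt. We prove that a self-terminating algorithm reaches expected error $(1+\eta)\varepsilon$ with $O_\eta(L+\min\{\mathfrak s,\sqrt{L/\varepsilon}\})$ expected label requests, where $\mathfrak s\le\infty$ is the star number of the concept space. No VC assumption is needed. For every concept space, small $\varepsilon$, and $2\le L\le\min\{\mathfrak s,1/\varepsilon\}$, this bound is tight up to constants in the worst case over priors and data distributions. In particular, a prior need not close the gap between learning and verified learning: for a simple prior on intervals, learning takes $O(\log(1/\varepsilon))$ labels and verified learning takes $\Omega(\varepsilon^{-1/2})$.

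## 1 Introduction and Background

A pool-based active learner inspects a large supply of unlabeled examples and pays only for the labels it requests. It has two jobs: to find an accurate classifier, and to recognize that it has found one.

Balcan, Hanneke and Vaughan [BHV10] showed that these jobs can have very different costs. Any fixed interval in $[0,1]$ can be learned to error $\varepsilon$ from $O(\log(1/\varepsilon))$ labels, with a target-dependent constant. Yet an algorithm that must be right for all targets needs $\Omega(1/\varepsilon)$ labels before it can accept the empty interval. Much is now known about each cost separately. Without verification, every VC class can be learned from $o(1/\varepsilon)$ labels [BHV10, Han09, Han12], and the possible target-dependent rates have been classified [HKMV24]. The worst-case cost is governed by the star number [HY15].

Yang, Hanneke and Carbonell [YHC11] proposed that knowledge of a prior over targets might bridge the gap. They proved that, for every VC class, a prior-dependent algorithm can halt on its own with expected error $\varepsilon$ after $o(1/\varepsilon)$ labels. This places both costs below $1/\varepsilon$, but it does not compare one with the other. When learning takes logarithmically many labels, the theorem allows verified learning to take almost $1/\varepsilon$. The generic way to make a learner stop, by testing its guesses on random examples [Ang88], also costs at least order $1/\varepsilon$. We therefore ask the following question.

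*Suppose the prior is known, and a problem can be learned from $L$ labels by an algorithm that is told when to stop. How many labels does an algorithm need if it must decide this for itself?*

In the worst case the answer is of order $L+\sqrt{L/\varepsilon}$. The overhead is the geometric mean of the cost of learning and the cost of a random validation sample. A learning cost of $\varepsilon^{-a}$, with $0<a<1$, becomes a verified cost of at most order $\varepsilon^{-(1+a)/2}$, and this exponent is attained. The only fixed point of the map $a\mapsto(1+a)/2$ is $a=1$, which explains why the gap is invisible at the resolution of [YHC11]. To our knowledge, no tight comparison between the two costs was previously known.

The reason for the square root is as follows. After $n$ rounds the learner is unfinished with probability at most $L/n$. A test on $m$ random labels overlooks only errors of order $1/m$. Unnoticed failures thus contribute about $L/(nm)$ to the expected error, and we can take $n=m=\sqrt{L/\varepsilon}$. A similar balance appears in apple tasting [HLL00]. To make this a proof without logarithmic losses, we must pick a nearly best guess out of $n$ using $O(n)$ labels. We must also limit what is spent on the failures that the test does notice, which we do with tests that get *shorter* over time.

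Section 2 gives the definitions, and Section 3 exhibits the gap for intervals. Section 4 proves the general upper bound. Section 5 discusses what the algorithm needs to know about the prior, and gives a version that certifies its posterior error on every run. Section 6 proves the matching lower bound for every concept space. Section 7 shows that fixing the number of labels in advance, as [YHC11] do, can cost a further factor of $\sqrt d$ in VC dimension $d$.

## 2 Definitions and Preliminaries

We use the model of [YHC11], except that the VC dimension may be infinite. There is a distribution $\mathcal D$ on an instance space $\mathcal X$, a set $\mathbb C$ of classifiers $\mathcal X\to\{-1,+1\}$, and a prior $\pi$ on $\mathbb C$. The target $h^*\sim\pi$ is independent of an infinite i.i.d. sequence of unlabeled points from $\mathcal D$. An algorithm knows $\mathcal D$ and $\pi$, may be randomized, and may sequentially request the labels of points in the sequence. It may output any classifier, and we write $\mathrm{er}(h)=\mathcal D(h\ne h^*)$. We make the usual measurability assumptions and disregard computation. The letters $c,c'$ denote positive universal constants whose values may change.

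**Verified learning.** Let $SC(\varepsilon)$ be the infimum of the expected number $\mathbb E[N]$ of label requests, over algorithms that halt almost surely and return $\hat h$ with $\mathbb E[\mathrm{er}(\hat h)]\le\varepsilon$.

**Unverified learning.** A *guessing learner* $G$ runs forever. In round $t=1,2,\dots$ it announces a classifier $g_t$ and then requests at most one label. A *referee* is a random round $\tau$, which may depend arbitrarily on $h^*$ and on the whole run of $G$. Define
$$L(\varepsilon)=\inf\{\mathbb E[\tau] : (G,\tau)\text{ satisfies }\mathbb E[\mathrm{er}(g_\tau)]\le\varepsilon\}.$$
We count rounds because otherwise the learner could list classifiers at no cost and let the referee choose. A self-terminating algorithm is a guessing learner that acts as its own referee, so
$$1\le L(\varepsilon)\le SC(\varepsilon)+1. \tag{1}$$

The quantity $L$ is also at most a constant times the prior average of the target-dependent sample complexity in the style of [BHV10]. Suppose an algorithm has expected error at most $\varepsilon$ on target $f$ whenever its label budget is at least $\Lambda(\varepsilon,f)\ge1$. Run it with budgets $1,2,4,\dots$, announcing each output, and let the referee wait for the first budget that is at least $\Lambda(\varepsilon,h^*)$. This gives
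$$L(\varepsilon)\le 1+4\,\mathbb E[\Lambda(\varepsilon,h^*)]. \tag{2}$$

**The star number** [HY15]. Points $x_1,\dots,x_r$ form a *star* if there are $h_0,\dots,h_r\in\mathbb C$ such that, for $1\le i,j\le r$, we have $h_i(x_j)\neq h_0(x_j)$ exactly when $i=j$. The star number $\mathfrak s$ is the supremum of the sizes of stars. It is $2$ for thresholds and $\infty$ for intervals.

We will split the unlabeled sequence into infinitely many disjoint infinite subsequences. Points are *fresh* if they come from a subsequence that has not been used.

## 3 An Example: Intervals

Let $\mathcal D$ be uniform on $[0,1]$, and let $\mathbb C$ consist of the intervals, including the empty one. Fix $\alpha\in(0,1]$ and consider the following prior. With probability $1/2$ the target is empty. Otherwise its width $W$ satisfies $\mathbb P(W\le t)=t^\alpha$, and its left endpoint is uniform on $[0,1-W]$. In this section, asymptotic constants may depend on $\alpha$.

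For learning we use essentially the prior-independent method of [BHV10]. Request one label in each dyadic cell, level by level, and guess the empty interval until a positive label appears. A target of width $W$ contains a dyadic cell longer than $W/4$, so this takes at most $8/W$ requests. Then alternate between the two endpoints, each time requesting a label in the middle third of the remaining gap. Guess the smallest interval containing the known positive points. The error never increases, and it is at most $\varepsilon/2$ after $O(\log(1/\varepsilon))$ further rounds.

Put $t=\varepsilon^{1/(1+\alpha)}$. The referee stops in round 1 if the target is empty or $W\le t$, and otherwise waits for error $\varepsilon/2$. The expected error is at most $t^{1+\alpha}/2+\varepsilon/2=\varepsilon$. Integrating $8/W$ over $W>t$ gives
$$L(\varepsilon)=O\big(\varepsilon^{-\frac{1-\alpha}{1+\alpha}}\big)\ \text{ for }\alpha<1,\qquad L(\varepsilon)=O(\log(1/\varepsilon))\ \text{ for }\alpha=1. \tag{3}$$

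A self-terminating algorithm must rule out narrow intervals even when the target is empty. The next lemma is a Bayesian form of the argument used for this in [BHV10].

**Lemma 1.** *Suppose $\pi\ge\frac12\delta_{h_0}+\gamma\mu$, where $0<\gamma\le1/2$ and $\mu$ is a distribution on $\mathbb C$. Suppose also that $\mathcal D(h\ne h_0)\ge w>0$ for $\mu$-almost every $h$, and that $\mu\{h:h(x)\ne h_0(x)\}\le1/r$ for $\mathcal D$-almost every $x$. Then any algorithm with expected error at most $\gamma w/2$ makes at least $r/2$ expected requests when $h^*=h_0$. In particular, $SC(\gamma w/2)\ge r/4$.*

*Proof.* Fix the unlabeled sequence and the algorithm's random bits. Let $T$ be the number of requests and $\hat h$ the output when the target is $h_0$. Let $V$ be the set of $h$ that agree with $h_0$ on the requested points. Every target in $V$ produces the same run, and almost surely $\mu(V)\ge1-T/r$.

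Consider the prior probability of an error at a point $x$. If $\hat h(x)=h_0(x)$, it is at least $\gamma\mu\{h\in V:h(x)\ne h_0(x)\}$. Otherwise it is at least $1/2\ge\gamma$, so the same bound holds. Integrating over $x$ gives error at least $\gamma w\,\mu(V)$. The expected error is therefore at least $\gamma w(1-\mathbb E[T]/r)$, which forces $\mathbb E[T]\ge r/2$. ∎

Take $w\le1/4$, let $h_0$ be empty, and let $\mu$ be the prior conditioned on $W\in[w,2w]$. Then $\gamma=(2^\alpha-1)w^\alpha/2$. Each point is covered with $\mu$-probability at most $2w/(1-2w)\le4w$. Lemma 1 gives $SC((2^\alpha-1)w^{1+\alpha}/4)\ge1/(16w)$, so
$$SC(\varepsilon)=\Omega\big(\varepsilon^{-\frac1{1+\alpha}}\big). \tag{4}$$

When $\alpha=1$, so that the width is simply uniform, verification is exponentially more expensive than learning, although the prior is known exactly. When $\alpha<1$, the rate in (4) is the geometric mean of $1/\varepsilon$ and the rate in (3). We next show that no problem has a larger gap.

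## 4 Main Result

We first need to choose among the learner's guesses. Comparing two classifiers on their region of disagreement is standard [BHV10, Han12], as are knockout tournaments with longer matches in later rounds [FRPU94, FOPS17]. The following lemma combines them to give a multiplicative guarantee in expectation.

**Lemma 2.** *Let $\beta\in(0,1]$. Given classifiers $g_1,\dots,g_k$, a procedure that makes at most $ck/\beta^2$ requests on fresh points returns one of them, $\hat g$, such that for every fixed target*
$$\mathbb E[\mathrm{er}(\hat g)]\le(1+\beta)\min_i\mathrm{er}(g_i).$$

*Proof.* A *duel of length $q\ge16$* between $g$ and $g'$ requests the labels of $q$ fresh points on which they disagree. It keeps the classifier that is right more often, breaking ties arbitrarily. If $\mathcal D(g\ne g')=0$, it keeps either one without making requests.

Suppose $\mathrm{er}(g)\le\mathrm{er}(g')$. Let $u$ be the mass on which only $g$ errs, and let $v$ be the mass on which only $g'$ errs. Put $\Delta=v-u=\mathrm{er}(g')-\mathrm{er}(g)$. If $u=0$ or $\Delta=0$, the winner has error $\mathrm{er}(g)$. Otherwise each label casts a $\pm1$ vote for $g$, with mean $\Delta/(u+v)$ and variance $4uv/(u+v)^2$. By Cantelli's inequality, $g'$ wins with probability at most $4uv/(4uv+q\Delta^2)$. The expected excess error of the winner is thus at most
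$$\frac{4u(u+\Delta)\Delta}{4uv+q\Delta^2}\le\frac{4u^2\Delta}{4u^2+q\Delta^2}+\frac{4u}{q}\le\frac u{\sqrt q}+\frac{4u}q\le\frac{2\,\mathrm{er}(g)}{\sqrt q}.$$

Pad the list with copies until its length is a power of two. Run a knockout tournament whose duels in round $i$ have length $q_i=\lceil49i^4/\beta^2\rceil$. This takes at most $\sum_i2k2^{-i}q_i\le ck/\beta^2$ requests.

Follow the path through the bracket that starts at a best classifier. Round $i$ multiplies the expected error of the survivor on this path by at most $1+2\beta/(7i^2)$. The product of these factors is at most $e^{\beta/2}\le1+\beta$. ∎

**Theorem 1.** *For every $\mathbb C$, $\mathcal D$ and $\pi$, every $\eta\in(0,1]$, and every $\varepsilon>0$ with $L=L(\varepsilon)<\infty$,*
$$SC((1+\eta)\varepsilon)\le\frac c{\eta^3}\Big(L+\min\big\{\mathfrak s,\sqrt{L/\varepsilon}\big\}\Big).$$

The star number enters through the following fact, which is essentially the bound on teaching sets in [HY15]. We include its short proof.

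**Lemma 3.** *Given a classifier $g$ and a finite set $U$ of points from the sequence, at most $\min\{|U|,\mathfrak s\}$ requests suffice to decide whether $h^*$ agrees with $g$ on all of $U$.*

*Proof.* If no member of $\mathbb C$ agrees with $g$ on $U$, the answer is no. Otherwise let $h_0$ be such a member. Take an inclusion-minimal $S\subseteq U$ such that every $h\in\mathbb C$ agreeing with $h_0$ on $S$ agrees with it on $U$. The labels of $S$ decide the question. By minimality, for each $x\in S$ some member of $\mathbb C$ differs from $h_0$ at $x$ and nowhere else in $S$. So $S$ is a star. ∎

*Proof of Theorem 1.* Put $\ell=2L$, and choose $(G,\tau)$ with $\mathbb E[\tau]\le\ell$ and $\mathbb E[\xi]\le\varepsilon$, where $\xi=\mathrm{er}(g_\tau)$. Fix an integer $n\ge\ell/\eta$, and set
$$M=\frac{4\ell}{\eta\varepsilon},\qquad k_j=2^jn,\qquad m_j=\lfloor M/k_j\rfloor.$$
The algorithm simulates $G$ on a subsequence of its own. In phase $j=0,1,\dots$ it does the following.

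1. Continue $G$ until it has made $k_j$ guesses.
2. Select $\hat g_j$ from these guesses by Lemma 2, with $\beta=\eta/2$.
3. Use Lemma 3 to test whether $\hat g_j$ is correct on $m_j$ fresh points. If it is, halt and return $\hat g_j$.

Since $m_j$ is eventually zero, the algorithm halts. It never uses $\tau$.

For the analysis, condition on $h^*$, the whole run of $G$, and $\tau$. Write $\mathbb E'$ and $\mathbb P'$ for the conditional expectation and probability. Define steps 2 and 3 for all phases, whether or not they are reached. Under $\mathbb P'$, these steps are independent across phases. Put $Z_j=\mathrm{er}(\hat g_j)$, and let $\rho_j$ be the conditional probability of reaching phase $j$.

*Error.* The conditional expected error is
$$\sum_j\rho_j\,\mathbb E'\big[Z_j(1-Z_j)^{m_j}\big].$$
If $k_j<\tau$, we use $z(1-z)^{m_j}\le1/(m_j+1)\le k_j/M$. These phases contribute at most $2\tau/M$ in total.

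If $k_j\ge\tau$, then $g_\tau$ is among the candidates, so $\mathbb E'[Z_j]\le(1+\eta/2)\xi$. Since $(1-z)^{m_j}$ is nonincreasing in $z$, its covariance with $z$ is at most zero. Hence
$$\mathbb E'\big[Z_j(1-Z_j)^{m_j}\big]\le(1+\eta/2)\,\xi\;\mathbb E'\big[(1-Z_j)^{m_j}\big].$$
The product $\rho_j\mathbb E'[(1-Z_j)^{m_j}]$ is the conditional probability of halting in phase $j$. These phases therefore contribute at most $(1+\eta/2)\xi$ in total. Removing the conditioning,
$$\mathbb E[\mathrm{er}(\hat h)]\le 2\ell/M+(1+\eta/2)\varepsilon=(1+\eta)\varepsilon.$$

*Labels.* Let $K=\max\{n,\tau,8M\xi\}$, and let $J$ be the first phase with $k_J\ge K$. Then $k_J\le2K$. In any phase $j\ge J$, the test fails with conditional probability at most
$$m_j\mathbb E'[Z_j]\le2M\xi/k_j\le1/4.$$
Thus $\rho_{J+i}\le4^{-i}$, and
$$\sum_jk_j\rho_j\le k_J+k_J\sum_{i\ge0}2^{-i}\le6K.$$
Also $\mathbb E[K]\le n+\ell+8M\varepsilon\le34n$. So $\mathbb E\sum_jk_j\rho_j\le204n$. Since $k_j\ge n$, the expected number of phases is at most $204$.

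Steps 1 and 2 of phase $j$ use at most $ck_j/\eta^2$ labels, and step 3 uses at most $\min\{M/n,\mathfrak s\}$. Therefore
$$\mathbb E[N]\le c\big(n/\eta^2+\min\{M/n,\mathfrak s\}\big).$$
If $\mathfrak s\le\sqrt{\ell/\varepsilon}$, take $n=\lceil\ell/\eta\rceil$. Otherwise take $n=\lceil(\ell+\sqrt{\ell/\varepsilon})/\eta\rceil$, for which $M/n\le4\sqrt{\ell/\varepsilon}$. Each choice gives the stated bound. ∎

Together with (1), the theorem has the following consequence.

**Corollary 1.** *For any $\mathbb C$, $\mathcal D$ and $\pi$, we have $SC(\varepsilon)=o(1/\varepsilon)$ if and only if $L(\varepsilon)=o(1/\varepsilon)$.*

This recovers the theorem of [YHC11]. For a VC class, the prior-independent algorithm of [Han09], in the form quoted as Lemma 2 of [YHC11], has $\Lambda(\varepsilon,f)=o(1/\varepsilon)$ for each $f$ and $\Lambda(\varepsilon,f)=O(1/\varepsilon)$ uniformly in $f$. Dominated convergence gives $\mathbb E[\Lambda(\varepsilon,h^*)]=o(1/\varepsilon)$, and (2) applies.

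The theorem also settles the example of Section 3 for $\alpha<1$. Put $a=(1-\alpha)/(1+\alpha)$. By (3) and Theorem 1, $SC(2\varepsilon)=O(\sqrt{L(\varepsilon)/\varepsilon})$. Comparing with (3) and (4) gives
$$L(\varepsilon)=\Theta(\varepsilon^{-a}),\qquad SC(\varepsilon)=\Theta\big(\varepsilon^{-(1+a)/2}\big).$$
So for every $a\in(0,1)$, a single prior on intervals attains the bound at all small $\varepsilon$.

## 5 Dependence on $\pi$ in the Learning Algorithm

Apart from running $G$, the algorithm above uses $\mathcal D$ only to skip duels between classifiers at distance zero. It uses $\pi$ only through the number $\ell$. If $G$ is prior-independent, the same algorithm therefore works for every prior under which $G$ has a referee with $\mathbb E[\tau]\le\ell$ and expected error at most $\varepsilon$.

Full access to the prior permits a stronger kind of verification. The guarantee in Theorem 1, like that of the general algorithm in [YHC11], is an average over runs. One may instead want the posterior expected error to be small at the end of every run. This can be had at the same price, provided the unverified learner is also held to its accuracy on every run.

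**Theorem 2.** *Let $0<\varepsilon\le1/32$ and $\eta\in(0,1]$. Let $G$ be a guessing learner for which $\tau=\min\{t:\mathrm{er}(g_t)\le\varepsilon\}$ satisfies $\mathbb E[\tau]\le\ell<\infty$. Then some algorithm has*
$$\mathbb E[N]\le c\eta^{-3}\big(\ell+\min\{\mathfrak s,\sqrt{\ell/\varepsilon}\}\big),$$
*and almost surely returns a classifier whose expected error, given all its observations, is at most $(1+\eta)\varepsilon$.*

*Proof.* Fix an integer $1\le m\le1/(32\varepsilon)$, and put $\beta=\eta/16$, $\theta=\beta\varepsilon m$ and $n=\lceil\ell/\theta\rceil$. Run the phases of Theorem 1 with this $n$ and $\beta$, and with every test of size $m$. Change the halting rule: return $\hat g_j$ at the end of the first phase in which its posterior expected error is at most $(1+\eta)\varepsilon$. It remains to bound the number of labels.

Imagine that all phases are executed. Let $\mathcal F_j$ contain the observations up to the end of step 1 of phase $j$, and put $p_j=\mathbb P(\tau>k_j\mid\mathcal F_j)$. Let $A_j$ be the event that the test in phase $j$ passes.

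First condition on both $\mathcal F_j$ and $h^*$. If $\tau\le k_j$, the least error $z$ among the candidates is at most $\varepsilon$, and $Z_j\ge z$. Lemma 2 then shows that $(Z_j-\varepsilon)_+\le Z_j-z$ has mean at most $\beta\varepsilon$. In this case the test fails with probability at most $2\varepsilon m\le1/16$. If $\tau>k_j$, the mean of $Z_j\mathbf 1_{A_j}$ is at most $1/m$.

Consequently, on the event $p_j\le\theta$,
$$\mathbb P(A_j^c\mid\mathcal F_j)\le\theta+\tfrac1{16}\le\tfrac18,\qquad \mathbb E\big[(Z_j-\varepsilon)_+\mathbf 1_{A_j}\mid\mathcal F_j\big]\le\beta\varepsilon+\frac\theta m=\frac{\eta\varepsilon}8.$$
If the test passes but the halting condition fails, the posterior mean of $(Z_j-\varepsilon)_+\mathbf 1_{A_j}$ at the end of the phase exceeds $\eta\varepsilon$. By Markov's inequality this has conditional probability at most $1/8$. So when $p_j\le\theta$, the halting condition fails with conditional probability at most $1/4$.

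Now let $\rho_j$ denote the unconditional probability of reaching phase $j$. Markov's inequality for $p_j$ gives
$$\rho_{j+1}\le\rho_j/4+\mathbb P(\tau>k_j)/\theta.$$
Multiply by $k_{j+1}=2k_j$ and sum, using $\sum_jk_j\mathbb P(\tau>k_j)\le2\ell$. This yields $\sum_jk_j\rho_j\le2(n+4\ell/\theta)\le10n$. Hence
$$\mathbb E[N]\le c\Big(\frac{\ell}{\eta^3\varepsilon m}+\min\{m,\mathfrak s\}\Big).$$
If $\mathfrak s\le\sqrt{\ell/\varepsilon}$, take $m=\lfloor1/(32\varepsilon)\rfloor$. Otherwise take the smaller of this number and $\lceil\sqrt{\ell/\varepsilon}\rceil$. ∎

For a VC class, run the algorithm of [Han09] with doubling budgets on fresh data. Once the budget reaches $\Lambda(\varepsilon/4,h^*)$, each output has error at most $\varepsilon$ with probability at least $3/4$, independently given $h^*$. Thus $\mathbb E[\tau]=O(\mathbb E[\Lambda(\varepsilon/4,h^*)])=o(1/\varepsilon)$. Theorem 2 therefore strengthens the $o(1/\varepsilon)$ result of [YHC11] to a posterior guarantee on every run.

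## 6 Inherent Cost of Verification

We now show that the overhead in Theorem 1 is necessary for every concept space. This remains so if the verified learner is allowed a larger error by any constant factor.

**Theorem 3.** *For every $\mathbb C$, $\kappa\ge1$, $\varepsilon>0$ and $2\le\ell\le1/\varepsilon$, there are $\mathcal D$ and $\pi$ with $L(\varepsilon)\le\ell$ and*
$$SC(\kappa\varepsilon)\ge\frac14\left\lfloor\min\Big\{\mathfrak s,\frac1{4\kappa}\sqrt{\ell/\varepsilon}\Big\}\right\rfloor.$$

*Proof.* Let $r$ be the value of the floor. If $r=0$, any point-mass prior will do. Otherwise take a star $x_1,\dots,x_r$ with witnesses $h_0,\dots,h_r$, and let $\mathcal D$ be uniform on the star. Let $\mu$ be uniform on $h_1,\dots,h_r$, and set
$$\pi=(1-\gamma)\delta_{h_0}+\gamma\mu,\qquad\gamma=2\kappa\varepsilon r\le\tfrac12\sqrt{\ell\varepsilon}\le\tfrac12.$$
Lemma 1 with $w=1/r$ gives $SC(\kappa\varepsilon)\ge r/4$.

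For the bound on $L$, the learner guesses $h_0$ while it requests the labels of $x_1,x_2,\dots$ in turn. If it finds a disagreement at $x_i$, it guesses $h_i$ from then on. The referee stops at the first round with zero error. Then
$$\mathbb E[\tau]\le1+\gamma r=1+2\kappa\varepsilon r^2\le1+\ell/8\le\ell.\qquad∎$$

The learner in this proof ignores the prior, and once it is correct it stays correct. So the lower bound does not rely on the generosity of our definition of $L$. Combining Theorems 1 and 3 gives the worst-case price of verification.

**Corollary 2.** *For every $\mathbb C$, every $0<\varepsilon\le1/32$, and every $2\le\ell\le\min\{\mathfrak s,1/\varepsilon\}$,*
$$\sup_{(\mathcal D,\pi):\,L(\varepsilon)\le\ell}SC(2\varepsilon)=\Theta\Big(\min\big\{\mathfrak s,\sqrt{\ell/\varepsilon}\big\}\Big),$$
*with universal constants. Moreover, $SC(2\varepsilon)\le cL(\varepsilon)$ whenever $L(\varepsilon)\ge\min\{\mathfrak s,1/\varepsilon\}$.*

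In particular, the ratio $SC(2\varepsilon)/L(\varepsilon)$ is bounded over all $\mathcal D$, $\pi$ and $\varepsilon$ if and only if $\mathfrak s<\infty$.

For comparison, consider an algorithm that must have expected error at most $\varepsilon$ under every prior. Apply Lemma 1 to a star of size $r=\lfloor\min\{\mathfrak s,1/(4\varepsilon)\}\rfloor$, with $\gamma=1/2$. The algorithm needs at least $r/2$ expected requests on the target $h_0$, even though $L=1$ for the point mass at $h_0$. Thus, when $\mathfrak s=\infty$, knowing the single number $\ell$ lowers the worst-case overhead from order $1/\varepsilon$ to order $\sqrt{\ell/\varepsilon}$. Knowing the rest of the prior lowers it no further.

## 7 Inherent Dependence on $d$ for Fixed Budgets

The general algorithm of [YHC11] computes its label budget before seeing any labels. Ours decides when to stop from the labels it receives. This difference is what allows Theorem 1 to be free of the VC dimension. Let $B(\varepsilon)$ be the least $n$ such that some algorithm making at most $n$ requests has expected error at most $\varepsilon$.

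**Theorem 4.** *Let $0<\varepsilon<1$ and let $d\ge1$ be an integer.*

*(a) If $\mathbb C$ has VC dimension $d$, then $B(2\varepsilon)\le c\sqrt{dL(\varepsilon)/\varepsilon}$ for all $\mathcal D$ and $\pi$.*

*(b) If $\max\{2,160\varepsilon d\}\le\ell\le d/(3\varepsilon)$, then some problem of VC dimension $d$ has $L(\varepsilon)\le\ell$ and $B(2\varepsilon)\ge c'\sqrt{d\ell/\varepsilon}$.*

*Proof.* (a) Take $\ell=2L(\varepsilon)$ and $(G,\tau)$ as in Theorem 1, and put $n=\lceil\sqrt{6d\ell/\varepsilon}\rceil$. Collect the first $n$ guesses of $G$. Add the one-inclusion predictor trained on $n$ fresh labeled points, which has expected error at most $2d/n$ for every target in $\mathbb C$ [HLW94]. Given $h^*$, this predictor is independent of $\tau$. The best of the $n+1$ candidates therefore has expected error at most
$$\varepsilon+\frac{2d}n\,\mathbb P(\tau>n)\le\varepsilon+\frac{2d\ell}{n^2}\le\frac{4\varepsilon}3.$$
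Lemma 2 with $\beta=1/2$ now gives expected error at most $2\varepsilon$, using at most $cn$ labels in all.

(b) Put $b=\lfloor\sqrt{\ell/(10\varepsilon d)}\rfloor\ge4$ and $\gamma=5\varepsilon b\le1$. Let $\mathcal D$ be uniform on a grid with $d$ rows and $b$ columns. Let $\mathbb C$ consist of the classifiers with at most one positive point in each row, so that its VC dimension is $d$. With probability $1-\gamma$ the target is everywhere negative. Otherwise each row independently has one uniformly placed positive point.

A learner that scans the grid, guessing the positive points found so far, shows that $L(\varepsilon)\le1+\gamma db\le1+\ell/2\le\ell$.

Now take an algorithm with budget $n\le db/8$, and condition on the target not being everywhere negative. Call a row *open* if its positive point has not been found and fewer than $b/2$ of its points have been requested. A request in an open row finds the positive point with conditional probability at most $2/b$. At most $2n/b$ rows receive $b/2$ requests. So the expected number of open rows at the end is at least $d-4n/b\ge d/2$.

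In an open row, the positive point is conditionally uniform on more than two points. Any classifier therefore makes at least one mistake in that row in conditional expectation. The unconditional expected error is at least
$$\gamma\cdot\frac d2\cdot\frac1{db}=\frac{5\varepsilon}2>2\varepsilon.$$
Hence $B(2\varepsilon)>db/8\ge c'\sqrt{d\ell/\varepsilon}$. ∎

For example, take $\ell=2$ and $d\le1/(80\varepsilon)$. The problem in part (b) then has $SC(2\varepsilon)=O(\varepsilon^{-1/2})$ by Theorem 1, while every fixed budget must be $\Omega(\sqrt{d/\varepsilon})$.
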